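\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pl}{\underline{p}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\logit}{\operatorname{logit}}

\title{Difference-in-Differences Under Long-Range Network Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that doubly robust difference-in-differences (DID) inference on a single network can remain valid when neither treatments nor outcome trends are weakly dependent. Existing theory restricts the sum of the two dependence coefficients. We show that it suffices to restrict their product, together with the dependence in the treatment effects. Suppose that data outside a neighborhood of $v$ units can shift a unit's propensity score by $v^{-\alpha}$ and its outcome trend by $v^{-\beta}$. On any network, the studentized estimator is asymptotically normal if $\alpha+\beta>1/2$. Normality can fail at $\alpha+\beta=1/2$, and below this threshold no estimator is root-$n$ consistent. The limit theorem uses only slightly more than two moments. For graph neural networks (GNNs) trained on the full sample, we derive the first-step rate and equicontinuity conditions from approximation and entropy bounds, by means of a Hoeffding inequality for network mixingales.
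\end{abstract}

\section{Introduction}

Difference-in-differences (DID) designs are often applied to units that are linked in a network. In such data, policies spread by imitation, and outcomes respond to local, regional and national shocks. Treatments and outcome trends may then both be correlated over long distances. Even the treated share and the average trend may converge more slowly than $n^{-1/2}$.

Xiao and Sun (2025)~\cite{XS} study the direct average treatment effect on the treated (DATT) under network interference and network confounding. Their main result, Theorem~1, asserts the asymptotic normality of a doubly robust estimator whose nuisance functions are fitted by graph neural networks (GNNs). Following Leung (2022)~\cite{Leung} and Leung and Loupos (2024)~\cite{LL}, they impose approximate neighborhood interference (ANI) on both the treatment and the outcome. They then apply the central limit theorem of Kojevnikov et al.\ (2021)~\cite{KMS} to a coefficient that dominates the \emph{sum} of the two ANI coefficients. Both must therefore decay quickly. More than four moments are required, and the rates and stochastic equicontinuity of the GNNs are assumed.

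Our starting point is that a doubly robust score is also doubly robust to dependence. Distant observations may help to predict a unit's treatment and its trend. They predict its score only through the \emph{product} of these two gains, and through whatever they reveal about its treatment effect. We turn this observation into three results. Theorem~\ref{thm:main} establishes feasible normal inference under a product condition, on an arbitrary network and with $q>2$ moments. Theorem~\ref{thm:gnn} derives the first-step conditions for GNNs under long-range dependence, without sample splitting. Together they give the threshold $\alpha+\beta>1/2$. For instance, the treated share and the average trend may each converge at rate $n^{-0.26}$ while the DID estimator is root-$n$ normal. Theorem~\ref{thm:lower} shows that no estimator can lower the threshold, on any network.

Recent extensions of network DID and of GNN adjustment, including Sato and Sugasawa (2026)~\cite{SS}, Zhang et al.\ (2026)~\cite{ZFW} and Wu and Xiao (2026)~\cite{WX}, continue to assume weak dependence. So do the first-step analyses of Wang et al.\ (2024)~\cite{WGO} and Cao and Leung (2025)~\cite{CL}. The network limit theorem of Jiang et al.\ (2025)~\cite{JWWX} needs only $q>2$ moments, but it requires the summed influence of each shock to be $o(\sqrt n)$, which excludes the example in Section~\ref{sec:mot}. Cattaneo et al.\ (2025)~\cite{CHY} allow strongly dependent treatments within a parametric Ising model; see also Bhowal et al.\ (2026)~\cite{BCM}. The closest precedents for the product condition come from linear regression. Barrios et al.\ (2012)~\cite{BDIK} show that random assignment can make error correlation irrelevant for standard errors; see also \cite{Routes}. For stationary linear time series, least squares is root-$n$ normal when the memory parameters of the regressor and the error sum to less than $1/2$ (Robinson and Hidalgo 1997~\cite{RH}). This is our threshold with memory parameters $1/2-\alpha$ and $1/2-\beta$. To our knowledge, it has not been established for nonstationary network data with learned nuisance functions, or shown to be a minimax boundary there.

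Our summability condition has the form introduced by Maxwell and Woodroofe (2000)~\cite{MW}; see Peligrad and Zhang (2017)~\cite{PZ} for stationary lattice fields and Kuersteiner (2019)~\cite{Kue} for network mixingales. Lemmas~\ref{lem:mom} and~\ref{lem:hoef} are network counterparts of inequalities of Peligrad et al.\ (2007)~\cite{PUW} for stationary sequences. Lemma~\ref{lem:clt} builds on the Stein argument of Bolthausen (1982)~\cite{Bol}, the projective approach of Dedecker (1998)~\cite{Ded}, and the random normalization of Comets and Jan\v{z}ura (1998)~\cite{CJ}.

Section~2 sets out the model, Section~3 treats identification, and Section~4 defines the estimators. Section~5 contains the main results, Section~6 gives examples, and Section~7 concludes. Proofs are in Appendix~A.

\section{Problem Setup}

There are $n$ units with covariate matrix $\boldsymbol X$, connected by an undirected network $\boldsymbol A$ with path distance $\ell(i,j)\in\{0,1,\dots,\infty\}$. We condition on $(\boldsymbol X,\boldsymbol A)$ throughout. Unit $i$ receives treatment $D_i\in\{0,1\}$ in the second of two periods, and has a discrete exposure $G_i$ determined by $(\boldsymbol D_{-i},\boldsymbol A)$. Write $T_i=(D_i,G_i)$ and $\Delta Y_i=Y_{i2}-Y_{i1}$.

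The target population $\M$ has size $m=m_n\to\infty$, and unit indices range over $\M$ unless stated otherwise. We write $\|\cdot\|_r$ for the $L^r$ norm, $|h|$ for the Euclidean norm, and $|h|_m=|h|/\sqrt m$. Constants $C$ do not depend on $n$.

We index neighborhoods by their size. Let $N(s)=\max_i|\{j\in\M:\ell(i,j)\le s\}|$, so that $N(0)=1$ and $N(\infty)=m$, and define
\[
\B(i,v)=\{j\in\M: N(\ell(i,j))\le v\},\qquad v>0 .
\]
These balls increase with $v$. They are empty for $v<1$, contain $i$ for $v\ge1$, and equal $\M$ for $v\ge m$. On every network,
\begin{equation}\label{eq:balls}
|\B(i,v)|\le v,\qquad j\in\B(i,v)\iff i\in\B(j,v).
\end{equation}

\subsection{Motivation}\label{sec:mot}

Suppose that the exposure is constant and the treatment has no effect. Let $U,U'$ be independent random signs and let $\alpha,\beta\in(0,1/2)$. Given $(U,U')$, draw all treatments and trends independently, with
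\[
\E[2D_i-1\mid U,U']=\tfrac12m^{-\alpha}U,\qquad \E[\Delta Y_i\mid U,U']=\tfrac12m^{-\beta}U' .
\]
The treated share fluctuates on the scale $m^{-\alpha}$ and the average trend on the scale $m^{-\beta}$. Neither satisfies a root-$m$ limit theorem. The score $2(2D_i-1)\Delta Y_i$, however, has conditional mean $\frac12m^{-\alpha-\beta}UU'$. This is negligible relative to $m^{-1/2}$ exactly when $\alpha+\beta>1/2$. We show that the same cancellation occurs at every scale of a general network model.

\subsection{Causal estimand of interest}

Fix an exposure level $g$, and let $I_{di}=\mathbf 1\{D_i=d,G_i=g\}$. With potential outcomes $Y_{i2}(d,g)$, the DATT of \cite{XS} is
\[
\tau=\frac1m\sum_i\E\bigl[Y_{i2}(1,g)-Y_{i2}(0,g)\mid I_{1i}=1\bigr].
\]

\section{Identification of DATT}

We retain the identifying conditions of \cite{XS} and weaken the moment condition.

\begin{assumption}[\textbf{No Anticipation and Parallel Trends}]\label{as:id}
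For each $i$, $Y_{i1}$ is unaffected by treatment, $Y_{i2}=Y_{i2}(d,g)$ when $I_{di}=1$, and $\E[Y_{i2}(0,g)-Y_{i1}\mid I_{di}=1]$ is the same for $d=0$ and $d=1$.
\end{assumption}

\begin{assumption}[\textbf{Moments and Overlap}]\label{as:mom}
There are constants $q\in(2,3]$, $M<\infty$ and $\pl>0$ such that $\|\Delta Y_i\|_q\le M$ and $\Prob(I_{di}=1)\ge\pl$ for all $n,i,d$.
\end{assumption}

Define the nuisance functions and their residuals by
\begin{gather*}
p_{di}=\Prob(I_{di}=1),\qquad \mu_{di}=\E[\Delta Y_i\mid I_{di}=1],\\
\omega_{di}=I_{di}-p_{di},\qquad e_{di}=I_{di}(\Delta Y_i-\mu_{di}).
\end{gather*}
Both nuisance functions may depend on all of $(\boldsymbol X,\boldsymbol A)$. By Assumption~\ref{as:id}, $\mu_{0i}$ is the mean untreated trend given $I_{1i}=1$. Hence
\begin{equation}\label{eq:id}
\tau=\frac1m\sum_i(\mu_{1i}-\mu_{0i}).
\end{equation}
The associated doubly robust score is $\phi_i=e_{1i}/p_{1i}-e_{0i}/p_{0i}$, which has mean zero.

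\medskip
\noindent\textbf{Remark.} The estimator printed in \cite{XS} needs a normalization. At the true nuisance values, its summand is $\{I_{1i}-I_{0i}p_{1i}/(1-p_{1i})\}(\Delta Y_i-\mu_{0i})$, whose mean is $p_{1i}(\mu_{1i}-\mu_{0i})$. With i.i.d.\ units, $p_{1i}=1/2$ and a unit effect, it converges to $1/2$ although $\tau=1$. We therefore study the normalized estimator, which is that of \cite{LL} applied to $\Delta Y_i$.

\section{Estimation}

\subsection{Network DR-DID estimator}

Given first-step estimates $\hat p_{di}$ and $\hat\mu_{di}$, let
\[
\hat\phi_i=\frac{I_{1i}(\Delta Y_i-\hat\mu_{1i})}{\hat p_{1i}}-\frac{I_{0i}(\Delta Y_i-\hat\mu_{0i})}{\hat p_{0i}},
\qquad
\hat\tau=\frac1m\sum_i(\hat\mu_{1i}-\hat\mu_{0i}+\hat\phi_i).
\]
For a bandwidth $b=b_n\ge1$, the network heteroskedasticity and autocorrelation consistent (HAC) estimator and its infeasible counterpart are
\[
\hat\sigma^2=\frac1m\sum_i\sum_{j\in\B(i,b)}\hat\phi_i\hat\phi_j,
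\qquad
V_n=\frac1m\sum_i\sum_{j\in\B(i,b)}\phi_i\phi_j .
\]
These use residual scores, so the heterogeneity term in Theorem~2 of \cite{XS} does not arise. Studentized statistics are set to zero when the variance is not positive.

\subsection{GNN estimators for the nuisance functions}

As its parameters vary, a GNN applied to $(\boldsymbol X,\boldsymbol A)$ traces out a nonrandom set of fitted vectors in $\mathbb R^m$. Let $\mathcal P$ and $\mathcal U$ be these sets for the propensity score and the outcome regression. Using the same losses as \cite{XS}, we take measurable minimizers
\begin{equation}\label{eq:erm}
\begin{aligned}
\hat p_d&\in\arg\min_{f\in\mathcal P}\ -\sum_i\{I_{di}\log f_i+(1-I_{di})\log(1-f_i)\},\\
\hat\mu_d&\in\arg\min_{f\in\mathcal U}\ \sum_iI_{di}(\Delta Y_i-f_i)^2 .
\end{aligned}
\end{equation}
Theorem~\ref{thm:main} applies to any first-step method. Theorem~\ref{thm:gnn} concerns \eqref{eq:erm}.

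\section{Asymptotic theory}

\subsection{Limiting distribution and variance estimation}

For $v\ge1$, let $\F(i,v)=\sigma\{(T_j,\Delta Y_j):j\notin\B(i,v)\}$ be the information in distant units. Given this information, the nuisance functions become
\[
p_{di}(v)=\Prob(I_{di}=1\mid\F(i,v)),\qquad \mu_{di}(v)=\E[\Delta Y_i\mid I_{di}=1,\F(i,v)].
\]
Formally, $\mu_{di}(v)$ is any $\F(i,v)$-measurable variable with $\E[I_{di}\Delta Y_i\mid\F(i,v)]=p_{di}(v)\mu_{di}(v)$. These quantities are never estimated. We use them to measure dependence in treatments, trends and effects:
\begin{gather*}
\eta_r(v)=\max_{d,i}\|p_{di}(v)-p_{di}\|_r,\qquad
\gamma_r(v)=\max_{d,i}\|\mu_{di}(v)-\mu_{di}\|_r,\\
\kappa(v)=\max_i\|\mu_{1i}(v)-\mu_{0i}(v)-(\mu_{1i}-\mu_{0i})\|_2 .
\end{gather*}
With the convention $0\cdot\infty=0$, set
\[
\rho(v)=\kappa(v)+\inf\bigl\{\eta_r(v)\gamma_{r'}(v):\ r,r'\in[2,\infty],\ 1/r+1/r'=1/2\bigr\}.
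\]
All these coefficients vanish for $v\ge m$.

\begin{proposition}\label{prop:prod}
Under Assumption~\ref{as:mom}, $\|\E[\phi_i\mid\F(i,v)]\|_2\le(2/\pl)\,\rho(v)$ for all $i$ and $v\ge1$.
\end{proposition}

For any coefficient $c(\cdot)$, write
\[
\Theta(c;v)=\sum_{k\ge0}(2^kv)^{1/2}\,c(2^kv).
\]

\begin{assumption}[\textbf{Product Dependence}]\label{as:dep}
(a) One of the following holds.
\begin{itemize}
\item[(i)] $\{1+\Theta(\rho;1)\}\,\Theta(\rho;b)\to0$.
\item[(ii)] There are independent unit-level shocks $\varepsilon_1,\dots,\varepsilon_n$ and radii $s_n$ with $N(2s_n)\le b$ such that $\max_i\|\phi_i-\E[\phi_i\mid\varepsilon_j:\ell(i,j)\le s_n]\|_2=o(m^{-1/2})$, where $j$ ranges over all $n$ units.
\end{itemize}
(b) The bandwidth satisfies $\vartheta_n:=b^{q-1}m^{1-q/2}\to0$.

\noindent(c) The variance is nondegenerate: $\lim_{c\downarrow0}\limsup_n\Prob(V_n<c)=0$.
\end{assumption}

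Condition (a)(i) is the new case. If $\rho(v)\le Cv^{-c}$ for some $c>1/2$, it holds for every $b\to\infty$. Since $\rho\le3\gamma_2$, weakly dependent trends suffice. When shared shocks enter additively and are independent of treatment, $\kappa=0$ (Example~\ref{ex:sep}), and only the product is restricted.

Condition (a)(ii) retains the fast ANI regime of \cite{XS}. There the score is approximated by a function of nearby shocks with $L^1$ error $o(n^{-3/2})$, and with four moments interpolation makes the $L^2$ error $o(n^{-1/2})$. For $q=3$, condition (b) reads $b=o(m^{1/4})$. This is the scale of Assumption~8(c) in \cite{XS}. We bound the largest neighborhood where they bound averages, so the two sets of conditions are not strictly nested.

Let $r_p=\max_d|\hat p_d-p_d|_m$ and $r_\mu=\max_d|\hat\mu_d-\mu_d|_m$.

\begin{assumption}[\textbf{First-Step Estimation}]\label{as:first}
The estimates satisfy $\hat p_{di}\in[\pl,1]$, and

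\noindent(a) $b\,(r_p^{(q-2)/q}+r_\mu)=o_p(1)$;

\noindent(b) $r_pr_\mu=o_p(m^{-1/2})$;

\noindent(c) for $d=0,1$, both of the following are $o_p(m^{-1/2})$:
\[
E_{1d}=\frac1m\sum_i\frac{\hat\mu_{di}-\mu_{di}}{p_{di}}\,\omega_{di},\qquad
E_{2d}=\frac1m\sum_i\Bigl(\frac1{\hat p_{di}}-\frac1{p_{di}}\Bigr)e_{di}.
\]
\end{assumption}

Part (b) is the usual product rate of double machine learning (Chernozhukov et al.\ 2018~\cite{DML}). The condition on $E_{1d}$ corresponds to Assumption~6(c) of \cite{XS}, where $E_{2d}$ is handled by conditioning on $\boldsymbol D$. That route remains available. If $\hat p_d$ depends only on $\boldsymbol D$, $\E[e_d\mid\boldsymbol D]=0$, and $\operatorname{Cov}(e_d\mid\boldsymbol D)$ has bounded operator norm, then $\E[mE_{2d}^2\mid\boldsymbol D]\le Cr_p^2$. Theorem~\ref{thm:gnn} bounds both terms without these restrictions.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:id}--\ref{as:first}, on any sequence of networks,
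\[
\sqrt m(\hat\tau-\tau)=\frac1{\sqrt m}\sum_i\phi_i+o_p(1),\qquad \hat\sigma^2=V_n+o_p(1),
\]
and
\[
\hat\sigma^{-1}\sqrt m\,(\hat\tau-\tau)\xrightarrow{d}\mathbf N(0,1).
\]
If also $\Theta(\rho;1)=O(1)$, then $\hat\tau-\tau=O_p(m^{-1/2})$.
\end{theorem}

The usual Wald interval therefore has asymptotically exact coverage. Condition (a)(i) restricts only conditional means. It permits a common volatility factor, in which case $V_n$ stays random and a deterministic normalization need not give a normal limit.

\subsection{First-step rates}

\begin{assumption}[\textbf{GNN Complexity}]\label{as:gnn}
$\mathcal P\subset[\pl,1-\pl]^m$ and $\mathcal U\subset[-M,M]^m$. For some $H=H_n\ge2$, each set has a subset of at most $e^H$ points that is $(1/m)$-dense in the norm $|\cdot|_m$.
\end{assumption}

A GNN with $W$ bounded parameters, whose output is Lipschitz in them with a constant polynomial in $m$, has $H=O(W\log m)$. Define the approximation errors
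\[
a_p=\max_d\inf_{f\in\mathcal P}|f-p_d|_m,\qquad a_\mu=\max_d\inf_{f\in\mathcal U}|f-\mu_d|_m .
\]
With $w_\infty=\sqrt H$ and $w_H=H$, define the noise levels
\[
\delta_p=\min_{r\in\{H,\infty\}}\frac{w_r\{1+\Theta(\eta_r;1)\}}{\sqrt m},\qquad
\delta_\mu=\min_{r\in\{H,\infty\}}\frac{w_r\{1+\max_i\|\Delta Y_i\|_r+\Theta(\gamma_r;1)\}}{\sqrt m}.
\]
The choice $r=H$ accommodates unbounded outcomes with light tails. Finally, let $v_*$ be the smallest positive integer with $p_{di}(v_*)\ge\pl/2$ almost surely for all $d,i$. It satisfies $v_*\le m$.

\begin{theorem}\label{thm:gnn}
Suppose Assumptions~\ref{as:mom} and~\ref{as:gnn} hold and $\delta_p+\delta_\mu=O(1)$. Put
\[
R_p=a_p+\delta_p,\qquad R_\mu=a_\mu+\delta_\mu+\sqrt{v_*H/m}.
\]
The estimators \eqref{eq:erm} satisfy
\[
r_p=O_p(R_p),\qquad r_\mu=O_p(R_\mu),\qquad |E_{1d}|+|E_{2d}|=O_p(R_pR_\mu).
\]
Hence Assumption~\ref{as:first} holds if $\sqrt mR_pR_\mu\to0$ and $b\,(R_p^{(q-2)/q}+R_\mu)\to0$.
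\end{theorem}

Suppose outcomes are bounded and $\eta_\infty,\gamma_\infty$ decay with exponents above $1/2$. Then both noise levels are $O(\sqrt{H/m})$, and $H=o(\sqrt m)$ is allowed, as with independent data. The next result covers the case in which both stages have long memory.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as:id}, \ref{as:mom} and~\ref{as:gnn} hold, $|\Delta Y_i|\le M$, and
\[
\eta_\infty(v)\le Cv^{-\alpha},\qquad \gamma_\infty(v)\le Cv^{-\beta},\qquad \kappa(v)\le Cv^{-c},
\]
with $\alpha,\beta\in(0,1/2)$ and $c>1/2$. Use the estimators \eqref{eq:erm}, and let $a_p=O(\sqrt Hm^{-\alpha})$ and $a_\mu=O(\sqrt Hm^{-\beta})$.

\noindent(a) Let $\alpha+\beta>1/2$ and $H=o(m^{\alpha+\beta-1/2})$. If $b\to\infty$, $b=m^{o(1)}$ and Assumption~\ref{as:dep}(c) holds, then $\hat\tau-\tau=O_p(m^{-1/2})$ and $\hat\sigma^{-1}\sqrt m(\hat\tau-\tau)\xrightarrow{d}\mathbf N(0,1)$.

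\noindent(b) Let $\alpha+\beta<1/2$ and $H=m^{o(1)}$. Then $\hat\tau-\tau=O_p(Hm^{-\alpha-\beta})$.
\end{corollary}

The bandwidth in (a) does not depend on the unknown exponents.

\subsection{Sharpness of the threshold}

Fix any network and let the exposure be constant. For $\alpha,\beta>0$, let $\mathcal C_n(\alpha,\beta)$ be the set of laws that satisfy Assumption~\ref{as:id}, have $\mu_{di}$ constant in $i$, and obey
\[
|\Delta Y_i|\le1,\quad p_{di}=\tfrac12,\quad \kappa\equiv0,\quad \eta_\infty(v)\le v^{-\alpha},\quad \gamma_\infty(v)\le v^{-\beta}.
\]

\begin{theorem}\label{thm:lower}
(a) For every network and every estimator $\tilde\tau$,
\[
\sup_{\mathcal C_n(\alpha,\beta)}\Prob\bigl(|\tilde\tau-\tau|\ge\tfrac12m^{-\alpha-\beta}\bigr)\ge\tfrac14 .
\]
(b) If $\alpha+\beta=1/2$, there are laws in $\mathcal C_n(\alpha,\beta)$ with $\Theta(\rho;1)=O(1)$ under which, with the true nuisance functions and any $b=o(m)$,
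\[
V_n\xrightarrow{p}4,\qquad \hat\sigma^{-1}\sqrt m(\hat\tau-\tau)\xrightarrow{d}Z+U/4 .
\]
Here $Z\sim\mathbf N(0,1)$ and $U$ is an independent uniform sign.
\end{theorem}

Part (a) rules out uniform root-$m$ consistency when $\alpha+\beta<1/2$. Corollary~\ref{cor}(b), applied to classes of constant vectors, attains this lower bound up to a factor $\log m$. Part (b) shows that convergence to zero in Assumption~\ref{as:dep}(a)(i) cannot be weakened to boundedness.

\section{Examples}

\begin{example}[Additive trend shocks]\label{ex:sep}
Let $\Delta Y_i=f_i(T_i,\varsigma_i)+u_i$, where the vectors $\boldsymbol D$ and $\boldsymbol u$ and the variables $\varsigma_1,\dots,\varsigma_n$ are mutually independent. Outcome levels may be arbitrarily related to treatment. Given $\F(i,v)$, the treatments remain independent of $(\boldsymbol u,\boldsymbol\varsigma)$. Thus $p_{di}(v)$ conditions only on distant $T_j$, and
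\[
\mu_{di}(v)-\mu_{di}=\E[u_i\mid\F(i,v)]-\E u_i\qquad\text{for both }d.
\]
Hence $\kappa\equiv0$. By Jensen's inequality, $\gamma_r(v)\le\max_i\|\E[u_i\mid u_j:j\notin\B(i,v)]-\E u_i\|_r$.
\end{example}

\begin{example}[Regional shocks of all sizes]\label{ex:reg}
In Example~\ref{ex:sep}, let $u_i=\sum_{S\ni i}w_{iS}U_S$. The shocks $U_S\in[-1,1]$ are independent, have mean zero, and are attached to arbitrary sets $S\subset\M$. Distant units carry no information on shocks whose sets lie inside $\B(i,v)$. Therefore
\[
\gamma_\infty(v)\le\max_i\sum_{S\ni i,\ S\not\subset\B(i,v)}|w_{iS}| .
\]
On a square grid, give each dyadic square of area $4^k$ the loading $4^{-k\beta}$, with $0<\beta<1/2$. Then $\gamma_\infty(v)\le Cv^{-\beta}$, while the average of the $u_i$ has standard deviation of order $m^{-\beta}$.
\end{example}

\begin{example}[Critical peer effects in adoption]
On the same grid, let treatments be the spins of the critical Ising model on $\mathbb Z^2$, and let $G_i$ depend on the four neighbors of $i$. Under plus boundary conditions, the magnetization near the center of a box of side $s$ is $O(s^{-1/8})$ (Chelkak et al.\ 2015~\cite{CHI}). By the Markov property and monotone coupling, spins outside the box change the law of $T_i$ by $O(s^{-1/8})$. Since $N(s)\le Cs^2$ for $s\ge1$, we get $\eta_\infty(v)\le Cv^{-1/16}$. With the trends of Example~\ref{ex:reg}, Assumption~\ref{as:dep}(a)(i) holds for every $\beta>7/16$ and $b\to\infty$, although neither stage has summable covariances.
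\end{example}

\section{Conclusion}

Doubly robust DID inference on a network depends on the product of the dependence in treatments and in trends. The threshold for the two decay exponents is $\alpha+\beta=1/2$. It is the same on every network, it is reached with GNNs trained on the full sample, and no estimator improves on it.

Three questions remain open. We take the GNN approximation errors as given, and bounding them requires restrictions on the nuisance functions. Our conditions use the largest neighborhoods, which is costly in networks with hubs. Finally, we do not claim that the admissible growth of $H$ in Corollary~\ref{cor} is optimal.

\section*{Appendix A: Proofs of Results}

\subsection*{Proof of Proposition \ref{prop:prod}}

By definition,
\begin{equation}\label{eq:cond}
\E[\omega_{di}\mid\F(i,v)]=p_{di}(v)-p_{di},\qquad
\E[e_{di}\mid\F(i,v)]=p_{di}(v)\{\mu_{di}(v)-\mu_{di}\}.
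\end{equation}
Consequently,
\[
\E\Bigl[\frac{e_{di}}{p_{di}}\Bigm|\F(i,v)\Bigr]=\{\mu_{di}(v)-\mu_{di}\}+\frac{\{p_{di}(v)-p_{di}\}\{\mu_{di}(v)-\mu_{di}\}}{p_{di}} .
\]
Subtract the case $d=0$ from the case $d=1$. The first terms contribute at most $\kappa(v)$ in $L^2$. By H\"older's inequality, each second term contributes at most $\eta_r(v)\gamma_{r'}(v)/\pl$. \qed

\subsection*{Auxiliary lemmas}

In this subsection $(\zeta_i)_{i\in\M}$ is any array with mean zero. Put
\begin{gather*}
\G(i,v)=\sigma\{\zeta_j:j\notin\B(i,v)\},\qquad c_r(v)=\max_i\|\E[\zeta_i\mid\G(i,v)]\|_r,\\
v_k=2^{k-1},\qquad \Theta_r=\sum_{k\ge0}v_k^{1/2}c_r(v_k).
\end{gather*}
Note that $\B(i,v_0)=\emptyset$, so $c_r(v_0)=\max_i\|\zeta_i\|_r$. All sums over $k$ have finitely many nonzero terms. By \eqref{eq:balls} and the Cauchy--Schwarz inequality, for $x_j\ge0$,
\begin{equation}\label{eq:cs}
\sum_i|h_i|\Bigl(\sum_{j\in\B(i,v)}x_j\Bigr)^{1/2}\le|h|\Bigl(v\sum_jx_j\Bigr)^{1/2}.
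\end{equation}

\begin{lemma}\label{lem:mom}
For $2\le r<\infty$ and $h\in\mathbb R^m$, $\ \|\sum_ih_i\zeta_i\|_r\le\sqrt2\,(r-1)\Theta_r|h|$.
\end{lemma}

\begin{proof}
We may assume $\Theta_r<\infty$, so that $\Lambda=\sup_{|h|\le1}\|\sum_ih_i\zeta_i\|_r$ is finite. Fix $|h|\le1$. Let $S=\sum_jh_j\zeta_j$, $S_{ik}=\sum_{j\notin\B(i,v_k)}h_j\zeta_j$ and $f(x)=x|x|^{r-2}$. Since $S_{i0}=S$ and $S_{ik}=0$ for large $k$,
\[
\E|S|^r=\sum_ih_i\sum_{k\ge0}\E\bigl[\zeta_i\{f(S_{ik})-f(S_{i,k+1})\}\bigr].
\]
The term in braces is $\G(i,v_k)$-measurable. Its absolute value is at most
\[
(r-1)|S_{ik}-S_{i,k+1}|\int_0^1|tS_{ik}+(1-t)S_{i,k+1}|^{r-2}\,dt .
\]
The convex combination is a linear form whose coefficient vector has norm at most one. Replace $\zeta_i$ by $\E[\zeta_i\mid\G(i,v_k)]$ and apply H\"older's inequality. The expectation is bounded in absolute value by
\[
(r-1)\,c_r(v_k)\,\Lambda\Bigl(\sum_{j\in\B(i,2v_k)}h_j^2\Bigr)^{1/2}\Lambda^{r-2}.
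\]
Sum using \eqref{eq:cs} and take the supremum over $h$. This gives $\Lambda^r\le\sqrt2(r-1)\Theta_r\Lambda^{r-1}$.
\end{proof}

\begin{lemma}\label{lem:hoef}
For $h\in\mathbb R^m$, $\ \log\E\exp(\sum_ih_i\zeta_i)\le4\Theta_\infty^2|h|^2$.
\end{lemma}

\begin{proof}
We may assume that the $\zeta_i$ are bounded. For $J\subset\M$, let $\Prob_J$ have density $L_J\propto\exp(\sum_{j\in J}h_j\zeta_j)$ with respect to $\Prob$, and write $\E_J$ for its expectation. Put
\[
t_i=\max_J|\E_J\zeta_i|,\qquad Q=\sum_i|h_i|t_i<\infty .
\]
For $J'\subset J$, Pinsker's inequality gives
\begin{align*}
\|L_J-L_{J'}\|_1^2&\le\KL(\Prob_J\|\Prob_{J'})+\KL(\Prob_{J'}\|\Prob_J)\\
&=\sum_{j\in J\setminus J'}h_j(\E_J\zeta_j-\E_{J'}\zeta_j)\le2\sum_{j\in J\setminus J'}|h_j|t_j .
\end{align*}
Fix $i$ and $J$, and let $J_k=J\setminus\B(i,v_k)$. Since $J_0=J$, $L_\emptyset=1$ and $\E\zeta_i=0$,
\[
\E_J\zeta_i=\sum_{k\ge0}\E[\zeta_i(L_{J_k}-L_{J_{k+1}})].
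\]
The $k$th difference is $\G(i,v_k)$-measurable, and $J_k\setminus J_{k+1}\subset\B(i,2v_k)$. Therefore
\[
t_i\le\sum_{k\ge0}c_\infty(v_k)\Bigl(2\sum_{j\in\B(i,2v_k)}|h_j|t_j\Bigr)^{1/2}.
\]
Multiply by $|h_i|$, sum over $i$, and use \eqref{eq:cs}. We obtain $Q\le2\Theta_\infty|h|\sqrt Q$, so $Q\le4\Theta_\infty^2|h|^2$. Finally,
\[
\log\E\exp\Bigl(\sum_ih_i\zeta_i\Bigr)=\sum_ih_i\E_{\M}\zeta_i-\KL(\Prob_{\M}\|\Prob)\le Q. \qedhere
\]
\end{proof}

For $J\subset\M$, define
\[
S_J=\frac1{\sqrt m}\sum_{j\in J}\zeta_j,\qquad V_J=\frac1m\sum_{j\in J}\ \sum_{l\in J\cap\B(j,b)}\zeta_j\zeta_l,
\]
and write $S=S_{\M}$ and $V=V_{\M}$.

\begin{lemma}\label{lem:clt}
Suppose $\max_i\|\zeta_i\|_q\le C$ with $q\in(2,3]$, $\vartheta_n\to0$, and $(1+\Theta_2)\Theta(c_2;b)\to0$. If $\lim_{c\downarrow0}\limsup_n\Prob(V<c)=0$, then $S/\sqrt V\xrightarrow{d}\mathbf N(0,1)$.
\end{lemma}

\begin{proof}
Take $n$ large enough that $\vartheta_n\le1$. By \eqref{eq:balls}, at most $2b^2$ ordered pairs $(j,l)$ with $l\in\B(j,b)$ have an index in a given ball $\B(i,b)$. We use this count twice.

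\emph{Step 1: removing a set from $V_J$.} We claim that for $L\subset J$,
\begin{equation}\label{eq:remove}
\bigl\|\min\{1,|V_J-V_{J\setminus L}|\}\bigr\|_2\le C(1+\Theta_2)\sqrt{|L|/m}.
\end{equation}
Let $a_l$ equal $1$ on $L$, $2$ on $J\setminus L$, and $0$ elsewhere. By symmetry of the balls,
\[
Q:=V_J-V_{J\setminus L}=\frac1m\sum_{j\in L}\zeta_jW_j,\qquad W_j=\sum_{l\in\B(j,b)}a_l\zeta_l .
\]
Let $\chi(x)=\max\{-1,\min(1,x)\}$, so that $\min(1,Q^2)\le Q\chi(Q)$. Obtain $Q^{(j)}$ from $Q$ by setting $\zeta_l=0$ for $l\in\B(j,b)$. It is $\G(j,b)$-measurable, and the count above gives $\|Q-Q^{(j)}\|_{q/2}\le Cb^2/m$. Also $\|\zeta_jW_j\|_{q/2}\le Cb$ and $|\chi(x)-\chi(y)|\le2|x-y|^{(q-2)/2}$. H\"older's inequality yields
\[
\E\bigl|\zeta_jW_j\{\chi(Q)-\chi(Q^{(j)})\}\bigr|\le Cb\,(b^2/m)^{(q-2)/2}=C\vartheta_n .
\]
Next write $W_j=\sum_kW_{jk}$, where $W_{jk}$ collects the indices in $\B(j,2v_k)\setminus\B(j,v_k)$. Only $k$ with $v_k<b$ contribute. For these, $W_{jk}\chi(Q^{(j)})$ is $\G(j,v_k)$-measurable, and Lemma~\ref{lem:mom} gives $\|W_{jk}\|_2\le4\Theta_2\sqrt{v_k}$. Hence
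\[
\bigl|\E[\zeta_jW_j\chi(Q^{(j)})]\bigr|\le\sum_kc_2(v_k)\,4\Theta_2\sqrt{v_k}=4\Theta_2^2 .
\]
Summing over $j\in L$ gives $\E[Q\chi(Q)]\le(|L|/m)(4\Theta_2^2+C)$, which proves \eqref{eq:remove}.

\emph{Step 2: an approximate Stein identity.} Let $F(s,y)$ be smooth with $F(0,0)=0$, and suppose $F,F_s,F_y,F_{ss}$ are bounded. We claim that
\begin{equation}\label{eq:stein}
\bigl|\E[SF(S,V)-VF_s(S,V)]\bigr|\le C\{\vartheta_n+(1+\Theta_2)\Theta(c_2;b)\}.
\end{equation}
Put $J_{ik}=\M\setminus\B(i,2^kb)$ and $F_{ik}=F(S_{J_{ik}},V_{J_{ik}})$. Since $F_{ik}=0$ for large $k$,
\begin{equation}\label{eq:tel}
\E[SF(S,V)]=\frac1{\sqrt m}\sum_i\E[\zeta_i\{F(S,V)-F_{i0}\}]+\frac1{\sqrt m}\sum_i\sum_{k\ge0}\E[\zeta_i(F_{ik}-F_{i,k+1})].
\end{equation}

For the first sum, let $x_i=S-S_{J_{i0}}$ and $y_i=V-V_{J_{i0}}$. Then $\|x_i\|_q\le Cb/\sqrt m$ and $\|y_i\|_{q/2}\le Cb^2/m$. Changing one argument of $F$ at a time,
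\begin{align*}
|F(S,V)-F_{i0}-x_iF_s(S,V)|&\le C\min(|x_i|,x_i^2)+C\min(1,|y_i|)\\
&\le C|x_i|^{q-1}+C|y_i|^{(q-1)/2}.
\end{align*}
By H\"older's inequality, $|\zeta_i|$ times this bound has expectation at most $C(b/\sqrt m)^{q-1}$. Moreover, $m^{-1/2}\sum_i\zeta_ix_i=V$. The first sum in \eqref{eq:tel} therefore equals $\E[VF_s(S,V)]+O(\vartheta_n)$.

For the second sum, $F_{ik}-F_{i,k+1}$ is $\G(i,2^kb)$-measurable. With $J=J_{ik}$ and $L=J_{ik}\setminus J_{i,k+1}$, its absolute value is at most
\[
C|S_L|+C\min\{1,|V_J-V_{J\setminus L}|\}.
\]
Since $|L|\le2^{k+1}b$, Lemma~\ref{lem:mom} and \eqref{eq:remove} give
\[
|\E[\zeta_i(F_{ik}-F_{i,k+1})]|\le C\,c_2(2^kb)\,(1+\Theta_2)\sqrt{2^kb/m}.
\]
Summing over $i$ and $k$ proves \eqref{eq:stein}.

\emph{Step 3: normality.} Let $\psi$ be smooth with compact support, let $Z\sim\mathbf N(0,1)$, and put
\[
f(x)=e^{x^2/2}\int_{-\infty}^x\{\psi(t)-\E\psi(Z)\}e^{-t^2/2}\,dt .
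\]
Then $f'(x)-xf(x)=\psi(x)-\E\psi(Z)$. For large $|x|$,
\[
f(x)=\operatorname{sign}(x)\,\E\psi(Z)\int_0^\infty e^{-|x|t-t^2/2}\,dt ,
\]
so $f$, $f'$, $f''$ and $xf'(x)$ are bounded.

Fix $c>0$ and a smooth $w:\mathbb R\to[0,1]$ that vanishes on $(-\infty,c/2]$ and equals one on $[c,\infty)$. Set $F(s,y)=w(y)y^{-1/2}f(s/\sqrt y)$ for $y>0$, and $F=0$ otherwise. This function meets the requirements of Step~2, and
\[
yF_s(s,y)-sF(s,y)=w(y)\{\psi(s/\sqrt y)-\E\psi(Z)\}.
\]
By \eqref{eq:stein},
\[
\limsup_n|\E\psi(S/\sqrt V)-\E\psi(Z)|\le2\|\psi\|_\infty\limsup_n\Prob(V<c).
\]
Let $c\downarrow0$. Convergence for all such $\psi$ implies weak convergence.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Linearization.} Suppressing the indices $d,i$, we have the identity
\[
\hat\mu+\frac{I(\Delta Y-\hat\mu)}{\hat p}-\mu-\frac ep
=\Bigl(\frac1{\hat p}-\frac1p\Bigr)e-\frac{\hat\mu-\mu}p\,\omega-I(\hat\mu-\mu)\Bigl(\frac1{\hat p}-\frac1p\Bigr).
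\]
With \eqref{eq:id} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:lin}
\Bigl|\hat\tau-\tau-\frac1m\sum_i\phi_i\Bigr|\le\sum_{d=0}^1(|E_{1d}|+|E_{2d}|)+Cr_pr_\mu .
\end{equation}
The right side is $o_p(m^{-1/2})$ by Assumption~\ref{as:first}.

\emph{Variance.} Assumption~\ref{as:mom} implies $|\mu_{di}|\le M/\pl$, $\|e_{di}\|_q\le C$ and $\|\phi_i\|_q\le C$. By \eqref{eq:balls}, the matrix with entries $\mathbf 1\{j\in\B(i,b)\}$ is symmetric with operator norm at most $b$. Hence
\begin{equation}\label{eq:hac}
|\hat\sigma^2-V_n|\le b\,|\hat\phi-\phi|_m\,|\hat\phi+\phi|_m .
\end{equation}
Since $|\hat p_{di}-p_{di}|\le1$ and $2q/(q-2)\ge2$, H\"older's inequality gives
\[
\frac1m\sum_ie_{di}^2(\hat p_{di}-p_{di})^2\le\Bigl(\frac1m\sum_i|e_{di}|^q\Bigr)^{2/q}r_p^{2(q-2)/q}.
\]
Thus $|\hat\phi-\phi|_m\le Cr_\mu+O_p(1)\,r_p^{(q-2)/q}=o_p(1/b)$. As $|\phi|_m=O_p(1)$, we get $\hat\sigma^2-V_n=o_p(1)$.

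\emph{Normality under (a)(i).} Take $\zeta=\phi$, so that $\G(i,v)\subset\F(i,v)$. Proposition~\ref{prop:prod} and Jensen's inequality give
\begin{equation}\label{eq:theta}
\Theta_2\le C\{1+\Theta(\rho;1)\},\qquad \Theta(c_2;b)\le C\,\Theta(\rho;b).
\end{equation}
Lemma~\ref{lem:clt} then yields $(mV_n)^{-1/2}\sum_i\phi_i\xrightarrow{d}\mathbf N(0,1)$.

\emph{Normality under (a)(ii).} Take $\zeta_i=\E[\phi_i\mid\varepsilon_j:\ell(i,j)\le s_n]$. If $j\notin\B(i,b)$, then $\ell(i,j)>2s_n$. So $\zeta_i$ is independent of $\G(i,b)$, and $\Theta(c_2;b)=0$. Also $|\phi-\zeta|_m=o_p(m^{-1/2})$, and $b=o(\sqrt m)$ by Assumption~\ref{as:dep}(b). Arguing as in \eqref{eq:hac}, we get $S=m^{-1/2}\sum_i\phi_i+o_p(1)$ and $V=V_n+o_p(1)$. Lemma~\ref{lem:clt} gives the same limit.

In both cases, Assumption~\ref{as:dep}(c) makes the $o_p(1)$ errors negligible after studentization. The last claim of the theorem follows from Lemma~\ref{lem:mom} and \eqref{eq:theta}. \qed

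\subsection*{Proof of Theorem \ref{thm:gnn}}

Fix $d$ and suppress it.

\emph{Step 1: multiplier bounds.} Let $\mathcal H\subset\mathbb R^m$ be nonrandom, with a $(C/m)$-dense subset of at most $e^H$ points. We claim that
\begin{equation}\label{eq:mult}
\sup_{h\in\mathcal H}\frac{|m^{-1}\sum_ih_i\omega_i|}{\delta_p|h|_m+1/m}=O_p(1),\qquad
\sup_{h\in\mathcal H}\frac{|m^{-1}\sum_ih_ie_i|}{\delta_\mu|h|_m+1/m}=O_p(1).
\end{equation}
Let $(\zeta,\delta)$ be $(\omega,\delta_p)$ or $(e,\delta_\mu)$. Let $Z^*$ be the maximum of $|\sum_ih_i\zeta_i|/|h|$ over the nonzero points of the finite subset. Bounding $(Z^*)^H$ by the sum of the $H$th powers, Lemma~\ref{lem:mom} gives $\|Z^*\|_H\le CH\Theta_H$. Lemma~\ref{lem:hoef}, Chernoff's bound and a union bound give $\E Z^*\le C\sqrt H\,\Theta_\infty$. By \eqref{eq:cond}, the smaller of these bounds is at most $C\sqrt m\,\delta$. Approximating $h$ by a point of the subset,
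\[
\Bigl|\frac1m\sum_ih_i\zeta_i\Bigr|\le\frac{Z^*}{\sqrt m}\Bigl(|h|_m+\frac Cm\Bigr)+\frac Cm|\zeta|_m .
\]
Since $\delta=O(1)$ and $|\zeta|_m=O_p(1)$, this proves \eqref{eq:mult}. Each class used below is the image of $\mathcal P$ or $\mathcal U$ under a coordinatewise $C$-Lipschitz map, so \eqref{eq:mult} applies to it.

\emph{Step 2: the propensity score.} Overlap in both arms gives $p_i\in[\pl,1-\pl]$. The logistic loss at $f$ minus that at $p$ equals
\[
\sum_i\KL(p_i\|f_i)-\sum_i\omega_i(\logit f_i-\logit p_i),
\]
and the Bernoulli divergence satisfies $2(f_i-p_i)^2\le\KL(p_i\|f_i)\le C(f_i-p_i)^2$. Compare $\hat p$ with a point of $\mathcal P$ within $a_p+1/m$ of $p$. By \eqref{eq:mult},
\[
|\hat p-p|_m^2\le Ca_p^2+O_p(1)\{\delta_p(|\hat p-p|_m+a_p)+1/m\}.
\]
As $\delta_p\ge m^{-1/2}$, it follows that $r_p=O_p(R_p)$.

\emph{Step 3: the outcome regression.} The same comparison for the squared loss gives
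\begin{equation}\label{eq:ls}
\frac1m\sum_iI_i(\hat\mu_i-\mu_i)^2\le Ca_\mu^2+O_p(1)\{\delta_\mu(|\hat\mu-\mu|_m+a_\mu)+1/m\}.
\end{equation}
To pass from the units with $I_i=1$ to all units, we use the coloring device of Janson (2004)~\cite{Jan}. Join $i$ to the other members of $\B(i,v_*)$. This graph has degrees below $v_*$, so $\M$ splits into $v_*$ independent sets, some possibly empty. For constants $x_i\in[0,1]$,
\[
\E[e^{-x_iI_i}\mid\F(i,v_*)]=1-p_i(v_*)(1-e^{-x_i})\le e^{-\pl x_i/4}.
\]
In an independent set $J$ containing $i$, all other indicators are $\F(i,v_*)$-measurable. Removing units one at a time gives $\E\exp\{\sum_{i\in J}x_i(\pl/4-I_i)\}\le1$. H\"older's inequality across the sets then yields
\[
\E\exp\Bigl\{\frac1{v_*}\sum_ix_i(\pl/4-I_i)\Bigr\}\le1 .
\]
Take $x_i=(f_i-\mu_i)^2/(M+M/\pl)^2$, and apply Markov's inequality and a union bound over the finite subset of $\mathcal U$. Passing to all of $\mathcal U$ costs $O(1/m)$. Thus, uniformly in $f\in\mathcal U$,
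\[
\frac{\pl}4|f-\mu|_m^2\le\frac1m\sum_iI_i(f_i-\mu_i)^2+O_p(v_*H/m).
\]
Combined with \eqref{eq:ls}, this gives $r_\mu=O_p(R_\mu)$.

\emph{Step 4: the cross terms.} Apply \eqref{eq:mult} to $h_i=(f_i-\mu_i)/p_i$ with $f\in\mathcal U$, and to $h_i=1/f_i-1/p_i$ with $f\in\mathcal P$. Then
\[
|E_{1d}|+|E_{2d}|=O_p(\delta_pR_\mu+\delta_\mu R_p+1/m)=O_p(R_pR_\mu).
\]
This completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor}}

Geometric sums over $2^k<m$ give $\Theta(\eta_\infty;1)\le Cm^{1/2-\alpha}$ and $\Theta(\gamma_\infty;1)\le Cm^{1/2-\beta}$. Also $v_*=O(1)$, because $\eta_\infty(v)\le\pl/2$ once $v$ exceeds a constant. Hence
\[
R_p=O(\sqrt Hm^{-\alpha}),\qquad R_\mu=O(\sqrt Hm^{-\beta}),\qquad \rho(v)\le C(v^{-c}+v^{-\alpha-\beta}).
\]
In case (a), $\Theta(\rho;1)=O(1)$, $\Theta(\rho;b)\to0$ and $\sqrt mR_pR_\mu\to0$. Since $\alpha,\beta<1/2$, we also have $R_p=O(m^{-\alpha/2})$ and $R_\mu=O(m^{-\beta/2})$. All bandwidth conditions therefore hold for $b=m^{o(1)}$, and Theorems~\ref{thm:gnn} and~\ref{thm:main} apply.

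In case (b), Lemma~\ref{lem:mom} and \eqref{eq:theta} give $m^{-1}\sum_i\phi_i=O_p(m^{-\alpha-\beta})$. By Theorem~\ref{thm:gnn}, the right side of \eqref{eq:lin} is $O_p(Hm^{-\alpha-\beta})$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Put $\lambda_1=m^{-\alpha}/2$, $\lambda_2=m^{-\beta}/2$ and $\lambda=\lambda_1\lambda_2$. For $|\theta|\le1/2$ and $s\in\{-1,1\}^m$, define a law $\Prob_{\theta,s}$ as follows. Units outside $\M$ have constant data, and $Y_{i1}=0$. Let $U,U'$ be independent uniform signs. Given $(U,U')$, the variables $x_i=2D_i-1$ and $Y_{i2}(d,g)$, over all $i$ and $d$, are independent signs with
\[
\E[x_i\mid U,U']=\lambda_1s_iU,\qquad \E[Y_{i2}(d,g)\mid U,U']=\theta(2d-1)+\lambda_2s_iU' .
\]
The potential outcomes are independent of $\boldsymbol D$, so Assumption~\ref{as:id} holds. We have $p_{di}=1/2$, $\mu_{di}=\theta(2d-1)$ and $\tau=2\theta$.

Each atom of $\F(i,v)$ is the intersection of an event concerning treatments with an event concerning potential outcomes. So $(U,\boldsymbol D)$ remains conditionally independent of $U'$ and the potential outcomes. It follows that
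\[
|p_{di}(v)-p_{di}|\le\lambda_1/2,\qquad \mu_{di}(v)-\mu_{di}=\lambda_2s_i\E[U'\mid\F(i,v)].
\]
The last expression does not depend on $d$, so $\kappa\equiv0$. Since the coefficients vanish for $v\ge m$, we conclude that $\Prob_{\theta,s}\in\mathcal C_n(\alpha,\beta)$ and $\rho(v)\le\lambda\mathbf 1\{v<m\}$.

(a) Average over a uniformly distributed $s$. Given $(U,U')$, the pairs $(x_i,\Delta Y_i)$ are then i.i.d.\ with probability mass function
\[
\frac12\sum_{s_i=\pm1}\frac{1+\lambda_1s_iUx}2\cdot\frac{1+y(\theta x+\lambda_2s_iU')}2=\frac{1+(\theta+\lambda UU')xy}4 .
\]
Let $\mathbb Q_t$ be the law of $m$ i.i.d.\ pairs with mass function $(1+txy)/4$. The averaged law of the data is $(\mathbb Q_{\theta+\lambda}+\mathbb Q_{\theta-\lambda})/2$. For both $\theta=\lambda$ and $\theta=-\lambda$, it is at least $\mathbb Q_0/2$.

Under $\mathbb Q_0$, one of the events $\{\tilde\tau\le0\}$ and $\{\tilde\tau\ge0\}$ has probability at least $1/2$. Choose $\theta=\lambda$ in the first case and $\theta=-\lambda$ in the second. For some $s$, we then have $\Prob_{\theta,s}(|\tilde\tau-\tau|\ge2\lambda)\ge1/4$. This proves (a), since $2\lambda=m^{-\alpha-\beta}/2$.

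(b) Take $\theta=0$ and any $s$. Now $\lambda=m^{-1/2}/4$, so $\Theta(\rho;1)=O(1)$. With the true nuisance functions, $\hat\phi_i=\phi_i=2z_i$, where $z_i=x_i\Delta Y_i$. Given $(U,U')$, the $z_i$ are i.i.d.\ signs with mean $\lambda UU'$. The central limit theorem for independent arrays gives
\[
\frac1{\sqrt m}\sum_iz_i\xrightarrow{d}Z+UU'/4 .
\]
The diagonal part of $V_n$ equals $4$. Its off-diagonal part has conditional mean $O(b\lambda^2)$ and conditional variance $O(b/m+b^2\lambda^2/m)$. Both tend to zero when $b=o(m)$. Thus $\hat\sigma^2=V_n\xrightarrow{p}4$. Since $UU'$ is a uniform sign, the claim follows. \qed

\end{document}
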